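# Sharp Limits for Single-Sweep Boundary-Layer Preconditioners for Convection Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems that come from layer-adapted meshes can be preconditioned region by region. For upwind differences on an $N\times N$ Shishkin mesh, the boundary-layer preconditioner of MacLachlan, Madden, and Nhan uses one point sweep in the interior, line solves in the edge layers, and a coupled solve in the corner. It is designed for diffusion coefficients with $\varepsilon N\ll1$, but its two-dimensional convergence bound is small only when $\varepsilon N^2\ll1$.

We determine how far this design can be improved, for small $\varepsilon$, large $N$, and $C^2$ convection fields of the two types that they consider. We allow every preconditioner that makes one five-point sweep of the interior, in any order and with any entries. The smallest contraction factor, $\gamma$, in a weighted energy norm has $\gamma/(1-\gamma)$ of order $\varepsilon N$ for two exponential layers, and of order $\varepsilon N+\min\{(\varepsilon N)^{1/2},\varepsilon N^{3/2}\}$ when there is a parabolic layer. An explicit preconditioner with edge-layer line solves and an exact corner solve attains these orders. In the parabolic case, it reverses the sweep in alternate mesh columns. Some such change is needed: with the original sparsity pattern and arbitrary entries, even flexible Krylov methods require at least order $\sqrt\varepsilon N$ iterations, in the worst case, to halve the maximum-norm error.

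**Key words.** Singularly perturbed problems, Shishkin meshes, preconditioning, triangular splittings, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65N22

## 1. Introduction

This paper concerns the linear systems, $AU=F$, obtained when

$$-\varepsilon\Delta u-c_1(x,y)u_x-c_2(x,y)u_y+r(x,y)u=f\quad\text{on }(0,1)^2,\tag{1.1}$$

with zero Dirichlet data, is discretized by upwind differences on an $N\times N$ Shishkin mesh. We assume that $c_1,c_2\in C^2([0,1]^2)$, that $0<\underline C\le c_1\le\overline C$, and that $0\le r\le\overline C$. In the *exponential case*, $\underline C\le c_2\le\overline C$. In the *parabolic case*, $c_2\equiv0$.

MacLachlan, Madden, and Nhan [11] proposed a preconditioner, $M$, that treats each region of the mesh separately. The coarse interior receives a single downstream Gauss–Seidel sweep, on the grounds that convection dominates there when $\varepsilon N\ll1$. In one dimension, they show that the eigenvalues of $M^{-1}A$ lie within $\mathcal O(\varepsilon N)$ of $1$. In two dimensions, with an exact corner solve, they bound the spectral radius of $I-M^{-1}A$ by

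$$\frac{C\varepsilon N^2}{1+C\varepsilon N^2},\tag{1.2}$$

and point out the gap between the two results. Their experiments also show some deterioration. In the parabolic example with $N=2048$, the iteration count rises from 5 to 23 as $\varepsilon$ grows from $10^{-8}$ to $10^{-5}$, although $\varepsilon N$ stays below $0.03$. It is natural to ask whether one interior sweep can ever be enough throughout the regime $\varepsilon N\ll1$.

The effect of ordering on relaxation for convection-diffusion problems was analysed in [7, 8]. Sweeps with modified entries include local relaxation [2] and triangular skew-symmetric splittings [9]. On Shishkin meshes, Schwarz methods with exact subdomain solves are studied in [5, 6]. Robust or almost-linear-cost solvers are known that use a hierarchy of levels, both for a constant-coefficient model problem [12] and for general directed Laplacians [4]. We know of no earlier result that identifies the best possible single sweep for (1.1).

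We do this here, up to constants, for all sufficiently small $\varepsilon$ and large $N$. Define

$$\Phi=\begin{cases}\varepsilon N&\text{in the exponential case},\\ \varepsilon N+\min\{(\varepsilon N)^{1/2},\,\varepsilon N^{3/2}\}&\text{in the parabolic case}.\end{cases}\tag{1.3}$$

We construct a preconditioner, using the same kinds of solves as the one behind (1.2), whose contraction factor in a weighted energy norm is at most $C\Phi/(1+C\Phi)$. We then show that no five-point sweep, whatever its ordering and entries, improves on the order of $\Phi$ (Theorem 4.3). In particular, a single sweep can contract uniformly in this norm exactly when $\varepsilon N$ is bounded.

We also obtain worst-case iteration counts in the maximum norm. The new preconditioner reduces the error by a factor of $N$ in $\mathcal O\big(1+\ln N/\ln(1+1/(\varepsilon N))\big)$ steps. When $\varepsilon\ln N\le1$, this order is optimal among Krylov methods whose preconditioners pass no information upstream across the coarse mesh. In the parabolic case, the sparsity pattern of [11] forces at least order $\sqrt\varepsilon N$ steps. For $\varepsilon=N^{-3/2}$, the comparison is between a bounded count and one of order at least $N^{1/4}$.

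Several ingredients have precedents. Alternating one-sided differences for a diffusion term go back to Saul'yev's schemes for the heat equation [14]. Rescaling a directed Laplacian, and measuring approximations against its symmetric part, follows Cohen et al. [4]. Moving weight around short cycles is a sparsification device of Chu et al. [3]. Testing a triangular operator on an initial segment of its ordering is the idea behind the easy half of Arveson's distance formula [1]. Limits on how fast a Krylov method spreads information are well known; see [13] for a recent account.

**Outline.** Section 2 describes the discretization, the class of preconditioners, and the energy norm. The new preconditioner is constructed in Section 3.1 and analysed in Section 3.2. Section 4.1 gives lower bounds for arbitrary orderings, leading to the main theorem, and Section 4.2 treats iteration counts. Section 5 contains conclusions and open questions.

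## 2. The two-dimensional problem

Throughout, $\nu=\varepsilon N$. We set $\chi=1$ in the exponential case and $\chi=0$ in the parabolic case. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ involve positive constants that depend only on the coefficient bounds, the $C^2$ norms of $c_1$ and $c_2$, and the mesh constants below. All results assume that $\varepsilon\le\varepsilon_0$ and $N\ge N_0$, where $\varepsilon_0$ and $N_0$ depend only on the same data. No relation between $\varepsilon$ and $N$ is assumed unless it is stated.

### 2.1. Meshes and discretization

Let $N=2n$, and fix $\sigma_x,\sigma_y>0$. The transition points are

$$\tau_x=\min\{\tfrac12,\sigma_x\varepsilon\ln N\},\qquad \tau_y=\min\{\tfrac12,\sigma_y\varepsilon^{(1+\chi)/2}\ln N\}.$$

The mesh $x_0<\dots<x_N$ has $n$ equal intervals in each of $[0,\tau_x]$ and $[\tau_x,1]$. Write $h_i=x_i-x_{i-1}$ and $\bar h_i=(h_i+h_{i+1})/2$, with $\bar h_0=h_1$ and $\bar h_N=h_N$. Define $y_j$, $k_j$, and $\bar k_j$ in the same way. The coarse widths, $H=h_N$ and $K=k_N$, lie in $[1/N,2/N]$. Also, $\bar h_i\le h_{i+1}\le2\bar h_i$, and likewise in $y$.

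"Column $i$" and "row $j$" refer to lines of the mesh. Each mesh edge, $e=\{p,q\}$, carries two arcs, $p\to q$ and $q\to p$. For the arcs from $p=(i,j)$ to its east, west, north, and south neighbours, respectively, set

$$a_{pq}=\frac{\varepsilon+c_1(p)\bar h_i}{\bar h_ih_{i+1}},\qquad\frac{\varepsilon}{\bar h_ih_i},\qquad\frac{\varepsilon+c_2(p)\bar k_j}{\bar k_jk_{j+1}},\qquad\frac{\varepsilon}{\bar k_jk_j}.$$

The upwind operator at a non-boundary point is

$$(Lu)_p=\sum_qa_{pq}(u_p-u_q)+r_pu_p.$$

Vectors are extended by zero to the boundary, and $A$ is the matrix of $L$ acting on such vectors. Since $a_{pq}>0$ and $r\ge0$, the discrete maximum principle holds on every set of non-boundary points. The barrier $1-x$ gives $\|A^{-1}\|_\infty\le1/\underline C$.

The non-boundary points form a corner, $\Omega_C$ ($i,j\le n$), two edge regions, $\Omega_X$ ($i\le n<j$) and $\Omega_Y$ ($j\le n<i$), and the interior, $\Omega_I$ ($i,j>n$). The horizontal edge from $(i,j)$ to $(i+1,j)$ is *coarse* if $i\ge n$. The vertical edge from $(i,j)$ to $(i,j+1)$ is *coarse* if $j\ge n$.

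### 2.2. Sweep preconditioners

The preconditioner in (1.2) is obtained from $A$ by deleting the west and south entries on all coarse edges. We consider the following much larger class.

**Definition 2.1.** A nonsingular real matrix, $M$, is a *sweep preconditioner* if

1. the unknowns can be divided into an ordered list of blocks, each containing at most one point of $\Omega_I$, so that $M_{pq}=0$ whenever $q$ is in a later block than $p$; and
2. $M_{pq}=0$ whenever $p,q\in\Omega_I$ are neither equal nor adjacent.

The remaining entries are arbitrary, and the blocks may contain any number of layer points. We write $G=I-M^{-1}A$ and $Z=A^{-1}(M-A)$. Since $Z=(I-G)^{-1}-I$, every operator norm satisfies

$$\|Z\|\le\frac{\|G\|}{1-\|G\|}\qquad\text{if }\|G\|<1.\tag{2.1}$$

### 2.3. An energy norm

We need a row scaling that gives $A$ a positive-definite symmetric part, despite the variable coefficients and the jump in mesh width. Let $\alpha=\min\{1,\underline C/2\}$, and let $\beta\ge1$ be a constant to be chosen. Put

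$$s_i=\frac{\alpha}{\varepsilon+\bar h_i}\quad(i\le n),\qquad s_i=\beta\quad(i>n).$$

Define $\omega_0,\dots,\omega_N$ by $\omega_n=1$ and $\omega_{i+1}=(1+s_i\bar h_i)\omega_i$. We take $\varepsilon_0$ and $N_0$ so that $\beta\le\alpha/(\varepsilon+2/N)$. Then, for all $i$,

$$s_i\ge\beta,\qquad s_i\bar h_i\le1,\qquad\varepsilon s_i\le\underline C/2.$$

It follows that $\omega_i\le\omega_{i+1}\le2\omega_i$ and $N^{-\sigma_x}\le\omega_i\le2e^\beta$, with $\omega_i\ge1$ for $i\ge n$.

Next, define functions $\zeta_i(y)$ and $\eta_j(x)$ by the backward recurrences

$$\begin{aligned}(\varepsilon+c_1(x_i,y)\bar h_i)\zeta_i-\varepsilon(1+s_i\bar h_i)\zeta_{i+1}&=(1+s_i\bar h_i)h_{i+1},&\zeta_N&=\zeta_{N-1},\\(\varepsilon+c_2(x,y_j)\bar k_j)\eta_j-\varepsilon\eta_{j+1}&=\chi k_{j+1},&\eta_N&=\eta_{N-1},\end{aligned}\tag{2.2}$$

for $0\le i,j<N$. In the parabolic case, we select the solution $\eta_j\equiv1$. For $p=(i,j)$, set

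$$w_p=\omega_i\bar h_i\bar k_j\,\zeta_i(y_j)\eta_j(x_i),\qquad b_{pq}=w_pa_{pq},\qquad\phi_{pq}=b_{pq}-b_{qp},\qquad d_p=\sum_q\phi_{pq}.$$

We call $b_{pq}$ the *weight* of an arc and $\phi_{pq}$ its *flux*.

**Lemma 2.2.** *The constant $\beta$ can be chosen so that the following hold.*

1. *$\zeta_i\asymp1$ and $\eta_j\asymp1$, and their first two derivatives are $\mathcal O(1)$.*
2. *The eastward flux from $(i,j)$ is $\asymp\omega_i\bar k_j$. The northward flux is $\omega_i\bar h_i(\chi\zeta_i(y_j)+\mathcal O(\varepsilon))$.*
3. *$d_p\asymp s_iw_p$ at every non-boundary point $p=(i,j)$.*

*Proof.* Consider the first recurrence in (2.2) with any right-hand side bounded in modulus by $\Gamma\bar h_i$. Its last equation gives $|\zeta_{N-1}|\le\Gamma/(c_1-\varepsilon s_{N-1})\le2\Gamma/\underline C$. If $|\zeta_{i+1}|\le2\Gamma/\underline C$, then

$$(\varepsilon+\underline C\bar h_i)|\zeta_i|\le\big(\varepsilon+\tfrac12\underline C\bar h_i\big)\frac{2\Gamma}{\underline C}+\Gamma\bar h_i=(\varepsilon+\underline C\bar h_i)\frac{2\Gamma}{\underline C}.$$

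So this bound holds for all $i$. The actual right-hand side lies in $[\bar h_i,4\bar h_i]$. Hence $\zeta_i\le8/\underline C$, and the same induction from below gives $\zeta_i\ge1/\overline C$. Differentiating once and then twice in $y$ gives the same recurrence with right-hand sides of size $\mathcal O(\bar h_i)$, which bounds the derivatives. In the exponential case, the argument for $\eta_j$ is identical, with $s_i$ replaced by zero. This proves the first claim, with constants independent of $\beta$.

Let $D$ denote a forward divided difference on the mesh. By (2.2), the eastward and northward fluxes from $(i,j)$ are

$$\omega_{i+1}\bar k_j\big(\eta_j(x_i)-\varepsilon\zeta_{i+1}(y_j)D\eta_j(x_i)\big)\quad\text{and}\quad\omega_i\bar h_i\big(\chi\zeta_i(y_j)-\varepsilon\eta_{j+1}(x_i)D\zeta_i(y_j)\big).$$

The second claim follows for small $\varepsilon_0$.

To obtain $d_p$, we take the backward difference of the first expression in $i$, and add that of the second in $j$. From (2.2),

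$$\varepsilon|\omega_{i+1}\zeta_{i+1}-\omega_i\zeta_i|\lesssim\omega_i\bar h_i,\qquad\varepsilon|\eta_{j+1}-\eta_j|\lesssim\bar k_j.$$

Between $x_{i-1}$ and $x_i$, both $\eta_j$ and $D\eta_j$ change by $\mathcal O(\bar h_i)$. Between $y_{j-1}$ and $y_j$, both $\zeta_i$ and $D\zeta_i$ change by $\mathcal O(\bar k_j)$. Since $\omega_{i+1}-\omega_i=s_i\bar h_i\omega_i$, we get

$$d_p=\omega_i\bar h_i\bar k_j\big(s_i\eta_j(x_i)+\mathcal O(1)\big),$$

with a constant independent of $\beta$. As $s_i\ge\beta$, a sufficiently large $\beta$ gives the third claim. ∎

Fix this $\beta$, let $W=\operatorname{diag}(w_p)$, and define

$$B(u,v)=v^TWAu=\sum_{p\to q}b_{pq}(u_p-u_q)v_p+\sum_pw_pr_pu_pv_p.\tag{2.3}$$

Using $2(u_p-u_q)u_p=(u_p-u_q)^2+u_p^2-u_q^2$, we find

$$\|u\|_E^2:=B(u,u)=\sum_{e=\{p,q\}}g_e(u_p-u_q)^2+\sum_p\mu_pu_p^2,\tag{2.4}$$

where $g_e=(b_{pq}+b_{qp})/2$ and $\mu_p=d_p/2+w_pr_p\asymp s_iw_p$. This is the *energy norm*, and $\langle\cdot,\cdot\rangle_E$ denotes its inner product. The *contraction factor* of $M$ is

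$$\gamma(M)=\|I-M^{-1}A\|_E.$$

For $p\in\Omega_I$, and for edges with both ends in $\{i,j\ge n\}$, Lemma 2.2 gives

$$w_p\asymp d_p\asymp\mu_p\asymp N^{-2},\qquad|\phi_{pq}|\lesssim N^{-1},\qquad g_e\asymp\begin{cases}(1+\nu)/N,&e\text{ horizontal},\\(\chi+\nu)/N,&e\text{ vertical}.\end{cases}\tag{2.5}$$

Thus, in the interior, $\|\cdot\|_E$ is equivalent to the usual norm built from physical diffusion, upwind diffusion, and an $L^2$ term.

## 3. An optimal sweep

### 3.1. Preconditioner construction

We modify the arc weights in (2.3), so that the diagonal of the matrix adjusts with them. Let $\nu_0\in(0,1]$ be a constant, to be fixed in Lemma 3.1. Put $\theta=0$ in the exponential case and $\theta=\min\{1,\nu_0/\nu\}$ in the parabolic case, and write $\nu_1=\theta\nu$.

**Step 1.** On each coarse horizontal edge, subtract the westward weight from both arcs. On each coarse vertical edge, subtract $1-\theta$ times the southward weight from both arcs.

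This leaves all fluxes unchanged. The resulting form is $B_1=B-R$, where $R$ is symmetric and positive semidefinite. In the exponential case, the construction is complete. In the parabolic case, there is no vertical convection to take the place of the vertical diffusion, and we need two more steps.

**Step 2.** For $i=n+1,n+3,\dots$ with $i<N$, and for $n\le j<N$, consider the cell with corners

$$p=(i,j),\qquad q=(i+1,j),\qquad p'=(i,j+1),\qquad q'=(i+1,j+1).$$

Let $b$ and $b'$ be the weights, after Step 1, of $q\to q'$ and $p'\to p$. Subtract $b$ from both arcs of the path $p\to q\to q'$, and add it to both arcs of $p\to p'\to q'$. Subtract $b'$ from both arcs of $p'\to p\to q$, and add it to both arcs of $p'\to q'\to q$.

**Step 3.** On each coarse vertical edge in columns $1,\dots,n$, add the southward weight to the northward weight, and then set the southward weight to zero.

Write the final form as $B_0=B_1+J$, with $J=0$ in the exponential case. Define $M_0$ by $v^TWM_0u=B_0(u,v)$.

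No westward arc remains on a coarse edge. In the parabolic case, call column $i>n$ *reversed* if $i-n$ is even. The coarse vertical edges carry only southward arcs in a reversed column, and only northward arcs in all other columns. A system with matrix $M_0$ is therefore solved in the following order.

1. Visit columns $N-1,\dots,n+1$. In an ordinary column, update the points of $\Omega_I$ from top to bottom, and then solve the tridiagonal system in $\Omega_Y$. In a reversed column, solve the tridiagonal system first, and then update from bottom to top.
2. Solve the tridiagonal systems on the rows of $\Omega_X$, from top to bottom.
3. Solve on $\Omega_C$. This block differs from that of $A$ only in diagonal entries on the transition lines.

Once it is known to be nonsingular, $M_0$ is thus a sweep preconditioner. It takes $\mathcal O(N^2)$ operations to assemble. Each application takes $\mathcal O(N^2)$ operations and one corner solve, as for the preconditioner in (1.2).

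As an illustration, take the parabolic case with constant $c_1$ and $\nu\le\nu_0$. Up to factors $1+\mathcal O(\varepsilon+N^{-1})$ in the coefficients, $M_0$ acts in $\Omega_I$ as

$$\frac{c_1}{H}(u_{ij}-u_{i+1,j})+\frac{2\varepsilon}{K^2}(u_{ij}-u_{i,j\pm1})+r_{ij}u_{ij},$$

with the sign alternating from column to column.

### 3.2. Theory

Let $\|v\|_1^2=B_1(v,v)$. This has the form (2.4), with the same $\mu_p$ and with reduced $g_e$. We first measure the changes made in the construction.

**Lemma 3.1.** *There are constants $\nu_0$, $C_1$, and $C_2$ for which $\rho=C_1\nu$ and $\kappa=C_2\nu_1(\nu_1+N^{-1})^{-1/2}$ satisfy $\kappa\le1/4$ and, for all $u$ and $v$,*

$$R(v,v)\le\rho\|v\|_1^2,\qquad|J(u,v)|\le\kappa\|u\|_E\|v\|_1,\qquad J(v,v)\ge-\kappa\|v\|_1^2.$$

*Proof.* In this proof, the implied constants do not depend on $\nu_0$, although $\varepsilon_0$ and $C_1$ may.

By Lemma 2.2, Step 1 removes $\mathcal O(\nu\omega_i\bar k_j)$ from a coarse horizontal edge, and leaves an eastward weight $\asymp\omega_i\bar k_j$. It removes $\mathcal O((1-\theta)\nu\omega_i\bar h_i)$ from a coarse vertical edge. In the exponential case, it leaves a northward weight $\asymp\omega_i\bar h_i$ there. In the parabolic case, the southward weight left on the edge from $(i,j)$ to $(i,j+1)$ is

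$$\delta_{ij}=\theta\varepsilon\omega_i\bar h_i\zeta_i(y_{j+1})/K\asymp\nu_1\omega_i\bar h_i.$$

The northward weight is $\delta_{ij}+\mathcal O(\varepsilon\omega_i\bar h_i)$. This is $\asymp\delta_{ij}$, because $\varepsilon/\nu_1=\max\{N^{-1},\varepsilon/\nu_0\}$ is small. Recall that either $\theta=1$ or $\nu_1=\nu_0$. Comparing edge by edge, we obtain the bound on $R$ in both cases, with $C_1\lesssim1/\nu_0$.

It remains to bound $J=J_2+J_3$ in the parabolic case, where $J_2$ and $J_3$ come from Steps 2 and 3. Direct substitution in (2.3) shows that one cell contributes to $J_2(u,v)$ the amount

$$\begin{aligned}&b\,\big[(u_{p'}-u_{q'})(v_{p'}-v_p)+(u_q-u_{q'})(v_p-v_q)\big]\\&\quad+b'\big[(u_{q'}-u_q)(v_{q'}-v_{p'})+(u_p-u_q)(v_{p'}-v_p)\big].\end{aligned}$$

Every product here pairs a horizontal difference with a vertical one, and $b,b'\lesssim\nu_1/N$. Let $X(v)^2$ and $Y(v)^2$ be the sums of squared differences of $v$ over the horizontal and vertical edges of these cells. In $\|v\|_1^2$, those edges have coefficients of order $1/N$ and $\nu_1/N$, respectively, and their non-boundary endpoints have $\mu_p\asymp N^{-2}$. Therefore,

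$$X(v)^2+(\nu_1+N^{-1})Y(v)^2\lesssim N\|v\|_1^2.$$

Each edge belongs to at most two of the cells, so

$$|J_2(u,v)|\lesssim\frac{\nu_1}{N}\big(X(u)Y(v)+Y(u)X(v)\big)\lesssim\frac{\nu_1}{\sqrt{\nu_1+N^{-1}}}\|u\|_1\|v\|_1.\tag{3.1}$$

For Step 3, with sums over $1\le i\le n\le j<N$,

$$J_3(u,v)=\sum\delta_{ij}(u_{ij}-u_{i,j+1})(v_{ij}+v_{i,j+1}).$$

In this range, $s_i\ge\alpha N/(\nu+2)$, and so $\mu_{ij}\gtrsim\omega_i\bar h_i/(1+\nu)$. In $\|u\|_E^2$, the vertical edges have $g_e\asymp\nu\omega_i\bar h_i$. Since $\nu+(1+\nu)^{-1}\ge(1+\nu)/2$, these facts give

$$\sum\omega_i\bar h_i(u_{ij}-u_{i,j+1})^2\lesssim\frac{\|u\|_E^2}{1+\nu},\qquad\sum\omega_i\bar h_iv_{ij}^2\lesssim(1+\nu)\|v\|_1^2.$$

The Cauchy–Schwarz inequality yields $|J_3(u,v)|\lesssim\nu_1\|u\|_E\|v\|_1$.

For $n<j<N$, we also have $|\delta_{ij}-\delta_{i,j-1}|\lesssim\theta\varepsilon\omega_i\bar h_i\lesssim\nu_1\mu_{ij}$. Summation by parts then gives

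$$J_3(v,v)=\sum_{i=1}^n\Big(\delta_{in}v_{in}^2+\sum_{j=n+1}^{N-1}(\delta_{ij}-\delta_{i,j-1})v_{ij}^2\Big)\ge-C\nu_1\|v\|_1^2.$$

Together with (3.1) and $\nu_1+N^{-1}\le2$, this proves both bounds on $J$, with $C_2$ independent of $\nu_0$. Finally, $\kappa\le C_2\sqrt{\nu_0}$, so we take $\nu_0=\min\{1,(4C_2)^{-2}\}$. ∎

**Lemma 3.2.** *The matrix $M_0$ is nonsingular. With $t=16(1+\rho)$,*

$$\gamma(M_0)\le\tfrac43\big(\rho+\kappa\sqrt{1+\rho}\big),\qquad\gamma(tM_0)^2\le1-\frac1{8t}.\tag{3.2}$$

*Proof.* Lemma 3.1 gives $B_0(v,v)\ge\frac34\|v\|_1^2$, so $M_0$ is nonsingular. Let $T=M_0^{-1}A$ and $z=Tu-u$. Then $B_0(z,v)=R(u,v)-J(u,v)$ for all $v$. Taking $v=z$,

$$\tfrac34\|z\|_1^2\le R(u,z)+\kappa\|u\|_E\|z\|_1.\tag{3.3}$$

Since $\|v\|_E^2=\|v\|_1^2+R(v,v)$, we have $R(u,u)\le\frac{\rho}{1+\rho}\|u\|_E^2$ and $\|z\|_E^2\le(1+\rho)\|z\|_1^2$. Hence $R(u,z)\le\rho(1+\rho)^{-1/2}\|u\|_E\|z\|_1$, and (3.3) gives the first bound.

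For the second, let $\langle\cdot,\cdot\rangle_1$ be the inner product of $\|\cdot\|_1$. We now use (3.3) to bound $R(u,z)$ from below:

$$\begin{aligned}\langle u,Tu\rangle_E&=\|u\|_E^2+R(u,z)+\langle u,z\rangle_1\\&\ge\|u\|_E^2+\tfrac34\|z\|_1^2-\tfrac54\|u\|_E\|z\|_1\ge\tfrac18\big(\|u\|_E^2+\|z\|_1^2\big).\end{aligned}$$

It follows that $\|Tu\|_E^2\le2(1+\rho)(\|u\|_E^2+\|z\|_1^2)\le t\langle u,Tu\rangle_E$. Therefore,

$$\|u-t^{-1}Tu\|_E^2\le\|u\|_E^2-t^{-1}\langle u,Tu\rangle_E\le\Big(1-\frac1{8t}\Big)\|u\|_E^2.\qquad∎$$

Set $M_\star=M_0$ if the first bound in (3.2) is at most $1/2$, and $M_\star=tM_0$ otherwise.

**Theorem 3.3.** *The sweep preconditioner $M_\star$ satisfies*

$$\gamma(M_\star)\le\frac{C\Phi}{1+C\Phi},\qquad\|(I-M_\star^{-1}A)^m\|_\infty\le N^C\Big(\frac{\nu}{1+\nu}\Big)^{m/C}\quad(m\ge1).$$

*Proof.* We have $\rho+\kappa\lesssim\Phi$. If $M_\star=M_0$, then $\gamma\le1/2$ and $\gamma\lesssim\Phi$. Otherwise, $\nu\gtrsim1$, because $\kappa\lesssim\sqrt\nu$, and (3.2) gives $1/(1-\gamma)\le16t\lesssim\nu$. In both cases, $\gamma/(1-\gamma)\lesssim\Phi$, which is the first claim.

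Since $\Phi\le2\max\{\nu,\sqrt\nu\}$, concavity of the logarithm now gives $\ln(1/\gamma)\gtrsim\ln(1+1/\nu)$. If $\varepsilon\ge N^{-3}$, all mesh widths are $\gtrsim N^{-4}$. Then (2.4) implies $N^{-C}\|u\|_\infty\le\|u\|_E\le N^C\|u\|_\infty$, and the second claim follows.

If $\varepsilon<N^{-3}$, then $\nu<N^{-2}$ and $M_\star=M_0$. Steps 1–3 change the weight of each arc leaving $p$ by $\mathcal O(\varepsilon N^2w_p)$. Hence $\|Z\|_\infty\lesssim\varepsilon N^2\le\sqrt\nu$. From $G=Z(I+Z)^{-1}$, we obtain $\|G\|_\infty\le C\sqrt\nu\le(\nu/(1+\nu))^{1/4}$ for large $N_0$. ∎

In particular, the stationary iteration reduces the maximum-norm error by any fixed power of $N$ in $\mathcal O(m_\star)$ steps, where

$$m_\star=1+\frac{\ln N}{\ln(1+1/(\varepsilon N))}.\tag{3.4}$$

If $\varepsilon\le N^{-1-\delta}$ for some $\delta>0$, then $m_\star\le1+1/\delta$.

*Remark 3.4.* The same count holds for right-preconditioned GMRES, in exact arithmetic, with the Euclidean residual tolerance $10N^{-1}\ln N$ used in [11] and with $\|F\|_\infty\lesssim1$. The GMRES residual is no larger than that of the stationary iteration, which is at most $N\|A\|_\infty\|G^m\|_\infty\|A^{-1}F\|_\infty$. Here, $\|A\|_\infty\lesssim N^2/\varepsilon\le N^3(1+1/\nu)$. GMRES does not need the scalar $t$.

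## 4. Lower bounds

### 4.1. Arbitrary orderings

There are two obstructions to a better sweep. The first is that every interior edge must lose one of its two couplings. Let $i_0=\lfloor3N/4\rfloor$. A *hat of width $\ell$* is a vector that equals $\max\{0,1-|i-i_0|/\ell\}$ on one of the rows $i_0$ and $i_0+1$, and vanishes elsewhere.

**Lemma 4.1.** *Let $M$ be a sweep preconditioner, and let $1\le\ell\le N/8$ be an integer. There is a hat, $u$, of width $\ell$ such that $|((M-A)u)_p|\ge\varepsilon N^2/8$ at no fewer than $\ell/2$ points $p\in\Omega_I$. The same statement holds for $(M-A)^T$.*

*Proof.* At least $\ell$ columns satisfy $|i-i_0|\le\ell/2$. In each of them, the points in rows $i_0$ and $i_0+1$ lie in different blocks, so one of the two entries of $M$ joining them is zero. We can therefore label these rows $j$ and $j'$ so that $M_{(i,j),(i,j')}=0$ in at least half of the columns. The corresponding entries of $M-A$ are at least $\varepsilon/K^2\ge\varepsilon N^2/4$.

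Let $u$ be the hat on row $j'$. By the second condition of Definition 2.1,

$$((M-A)u)_{ij}=(M-A)_{(i,j),(i,j')}\,u_{ij'},$$

and $u_{ij'}\ge1/2$ in these columns. For the transpose, use the hat on row $j$. ∎

The second obstruction appears when $\nu$ is large. Diffusion then dominates on patches of $\nu\times\nu$ points, and every ordering must, at some stage, cut such a patch in half.

**Lemma 4.2.** *There is a constant $C_3$ such that, if $\nu\ge2$, every sweep preconditioner satisfies $\gamma(M)^2\ge1-C_3/\nu$.*

*Proof.* Let $\ell=\lfloor\nu\rfloor$, and let $Q$ be a square of $\ell\times\ell$ points containing $(i_0,i_0)$. Put $\psi_p=\max\{0,1-\operatorname{dist}(p,Q)/\ell\}$, where distance is measured in the maximum norm on indices. For small $\varepsilon_0$, the support of $\psi$ lies in $\Omega_I$, and it has at most $9\ell^2$ points. By (2.5), $g_e\asymp\varepsilon$ on the edges that meet it. Hence $\|\psi\|_E^2\lesssim\varepsilon+\ell^2/N^2\lesssim\varepsilon$.

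Each block contains at most one point of $Q$. So some initial segment of the list of blocks has a union, $S$, containing exactly $\lfloor\ell^2/2\rfloor$ points of $Q$. Let $v'$ be the restriction of $\psi$ to $S$, extended by zero, and let $v=\psi-v'$.

At least $\ell/3$ edges within $Q$ join $S$ to its complement. Indeed, both sets contain at least $\ell^2/3$ points of $Q$. If fewer than $\ell/3$ rows of $Q$ meet both sets, then each set contains a whole row, and every column meets both. Across each such edge, $v$ jumps by $1$, so

$$\|v\|_E^2\gtrsim\varepsilon\nu.\tag{4.1}$$

Now take $u=A^{-1}Mv$, so that $u\ne0$ and $Gu=u-v$. By block triangularity, $Au=Mv$ vanishes on $S$, which gives $B(u,v')=0$. Consequently,

$$2\langle u,v'\rangle_E=B(v',u)-B(u,v')=\sum_pv'_p\Big(\sum_q\phi_{pq}(u_q-u_p)+d_pu_p\Big).$$

By (2.5) and the Cauchy–Schwarz inequality,

$$|\langle u,v'\rangle_E|\lesssim\ell\Big(\frac1{N\sqrt\varepsilon}+\frac1N\Big)\|u\|_E\lesssim\sqrt\varepsilon\,\|u\|_E.$$

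The same bound holds for $|\langle u,\psi\rangle_E|$. With (4.1), this shows that $\langle u,v\rangle_E^2\le C_3\nu^{-1}\|u\|_E^2\|v\|_E^2$. Thus,

$$\|Gu\|_E^2=\|u-v\|_E^2\ge\|u\|_E^2-\frac{\langle u,v\rangle_E^2}{\|v\|_E^2}\ge\Big(1-\frac{C_3}{\nu}\Big)\|u\|_E^2.\qquad∎$$

These two lemmas lead to the main result.

**Theorem 4.3.** *Let the coefficients of (1.1) satisfy the assumptions of Section 1, and let $\varepsilon\le\varepsilon_0$ and $N\ge N_0$, with $N$ even. Let $\gamma_\star$ be the infimum of $\|I-M^{-1}A\|_E$ over all sweep preconditioners. Then $\gamma_\star<1$ and, with $\Phi$ as in (1.3),*

$$\frac{\gamma_\star}{1-\gamma_\star}\asymp\Phi.$$

*The preconditioner $M_\star$ attains this order.*

*Proof.* Theorem 3.3 gives the upper bound. For the lower bound, let $M$ be a sweep preconditioner with $\gamma=\gamma(M)<1$, and put $\nu_2=\max\{2,2C_3\}$.

If $\nu\ge\nu_2$, Lemma 4.2 gives $1-\gamma\le1-\gamma^2\le C_3/\nu\le1/2$. Hence $\gamma/(1-\gamma)\gtrsim\nu\asymp\Phi$.

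Suppose that $\nu<\nu_2$. Put $\lambda=\chi+\nu+N^{-1}$ and $\ell=\lceil\lambda^{-1/2}\rceil$. Then $\ell\asymp\lambda^{-1/2}$ and $\ell\le\sqrt N+1\le N/8$. Let $u$ be the hat from Lemma 4.1. By (2.5),

$$\|u\|_E^2\lesssim\frac1N\Big(\frac1\ell+\lambda\ell\Big)\lesssim\frac1{N\ell}.$$

For $p\in\Omega_I$ and $e=\{p,q\}$, we have $a_{pq}=b_{pq}/w_p\lesssim N^2g_e$ and $g_e\lesssim1/N$. So $a_{pq}^2\lesssim N^3g_e$, while $r_p^2\lesssim N^2\mu_p$. It follows that

$$\sum_{p\in\Omega_I}(Az)_p^2\lesssim N^3\|z\|_E^2\qquad\text{for every }z.$$

Take $z=Zu$, for which $Az=(M-A)u$. Lemma 4.1 yields

$$\ell\,(\nu N)^2\lesssim N^3\|Z\|_E^2\|u\|_E^2\lesssim\frac{N^2}{\ell}\|Z\|_E^2.$$

Therefore $\|Z\|_E\gtrsim\nu\ell\ge\nu\max\{1,\lambda^{-1/2}\}\gtrsim\Phi$, and (2.1) completes the proof. ∎

*Remark 4.4.* The lower bound uses only (2.4), (2.5), and the positivity of the $\mu_p$. It therefore holds for every positive row scaling with these properties. Lemma 4.2 does not use the five-point condition, so the obstruction at large $\varepsilon N$ persists with arbitrary fill.

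*Remark 4.5.* The square root in (1.3) can be avoided by leaving the class of point sweeps. If tridiagonal solves along whole columns $i>n$ are allowed, Step 2 can be omitted. The proof of Lemma 3.1 then gives $\kappa\lesssim\nu_1$, and Theorem 3.3 holds with $\varepsilon N$ in place of $\Phi$.

The bound (1.2) is derived in [11] from $\|Z\|_\infty\lesssim\varepsilon N^2$. In the parabolic case, no choice of sweep makes this quantity small unless $\varepsilon N^2$ is small.

**Proposition 4.6.** *In the parabolic case, every sweep preconditioner satisfies*

$$\min\{\|Z\|_\infty,\|G\|_\infty\}\gtrsim\frac{\varepsilon N^2}{1+\varepsilon N^2}.$$

*Proof.* In this proof only, $\|\cdot\|_1$ is the $\ell^1$ norm. Take $\ell=\lfloor N/8\rfloor$ in Lemma 4.1, giving a hat with $\|(M-A)^Tu\|_1\gtrsim\varepsilon N^3$. The vector $A^Tu$ has $\mathcal O(N)$ nonzero entries. Diffusion contributes $\mathcal O(\varepsilon N^2)$ to each. Convection and reaction contribute $\mathcal O(1)$, since $c_2=0$ and $c_1u$ is uniformly Lipschitz in $x$. So $\|A^Tu\|_1\lesssim N(1+\varepsilon N^2)$. The identity $(M-A)^Tu=Z^TA^Tu$ now gives the bound on $\|Z\|_\infty=\|Z^T\|_1$. By (2.1), $\|G\|_\infty\ge\|Z\|_\infty/(1+\|Z\|_\infty)$. ∎

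Thus the maximum-norm convergence in Theorem 3.3 cannot be seen from a one-step estimate in that norm.

### 4.2. Iteration counts

We now allow Krylov acceleration, with preconditioners that may change from step to step. An iteration is *built on* maps $P_1,P_2,\dots$ if its iterates satisfy $U^{(m)}\in\mathcal V_m$, where $\mathcal V_0=\{0\}$ and

$$\mathcal V_m=\mathcal V_{m-1}+\operatorname{span}\{P_m(z_m)\},\qquad z_m\in\operatorname{span}\{F\}+\mathcal V_{m-1}+A\mathcal V_{m-1}.$$

The maps need not be linear. Stationary iteration, left- and right-preconditioned GMRES, and FGMRES, all started from zero, are of this form.

Call a map *$x$-causal* if, for each $l\ge n$, it sends vectors supported in the columns $i\le l$ to vectors supported there. Define *$y$-causal* in the same way, using rows. The map $M_\star^{-1}$ is $x$-causal. A preconditioner with the sparsity pattern of [11] is causal in both directions, whatever its entries and its corner solver.

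**Theorem 4.7.** *There are vectors $U'$ and $U''$, of unit maximum norm, with the following properties.*

1. *For $F=AU'$, every iteration built on $x$-causal maps satisfies*
$$\|U'-U^{(m)}\|_\infty\ge\frac14\Big(\frac\nu{1+\nu}\Big)^{Cm}\qquad\text{for }1\le m\le N/4.$$
2. *In the parabolic case, for $F=AU''$, every iteration built on $y$-causal maps satisfies*
$$\|U''-U^{(m)}\|_\infty>\frac12\qquad\text{for }1\le m\le\sqrt\varepsilon N/C.$$

*Proof.* Write $L=L_x+L_y+r$, separating the horizontal and vertical differences.

Let $U'$ equal $1$ at the non-boundary points with $i\le n$, and satisfy $AU'=0$ at the others. By the maximum principle, $0\le U'\le1$. The vector $F$ is supported in the columns $i\le n$, and multiplication by $A$ extends a support by at most one column. By induction, $U^{(m)}$ vanishes in column $n+m$. It is therefore enough to bound $U'$ from below there.

For $n\le i,j\le N$, define

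$$V_{ij}=(\lambda^{i-n}-\lambda^n)\psi_j^2,\qquad\psi_j=\sin\frac{\pi(j-n)}n,\qquad\lambda=\Big(1+\frac{aH}\varepsilon\Big)^{-1},$$

where $a\ge\max\{1,\overline C\}$ is a constant. In $\Omega_I$, writing $\Delta_j=\psi_{j+1}-\psi_j$, we have

$$L_y(\psi^2)_j\le8\pi^2\varepsilon\psi_j^2+\frac{2c_2}K\psi_j|\Delta_j|-\frac{\varepsilon+c_2K}{K^2}\Delta_j^2\le\Big(8\pi^2\varepsilon+\frac{c_2^2}{\varepsilon+c_2K}\Big)\psi_j^2.$$

Hence $(L_y+r)\psi^2\le C\psi^2/(\varepsilon+N^{-1})$. On the other hand,

$$L_x\lambda^{i-n}=-\frac{a(a-c_1)}{\varepsilon+aH}\lambda^{i-n}\le-\frac{a-\overline C}{2(\varepsilon+N^{-1})}\lambda^{i-n}.$$

For a sufficiently large constant $a$, these give $LV\le0$ in $\Omega_I$. As $V\le U'$ on the perimeter of the square $n\le i,j\le N$, we have $V\le U'$ throughout it.

If $m\le n/2$, Bernoulli's inequality gives $\lambda^{n-m}\le(1+1/(4\varepsilon))^{-1}\le1/2$. It also gives $\lambda\ge(1+2a/\nu)^{-1}\ge(\nu/(1+\nu))^{2a}$. Choosing $j$ with $\psi_j^2\ge1/2$, we obtain $U'_{n+m,j}\ge\lambda^m/4$, which proves the first claim.

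For the second, let $U''$ equal $1$ at the non-boundary points with $j\le n$, and satisfy $AU''=0$ at the others. As before, $0\le U''\le1$, and $U^{(m)}$ vanishes in row $n+m$. Put $\ell=\lfloor(\varepsilon/\overline C)^{1/2}/K\rfloor$. For small $\varepsilon_0$ and $1\le m\le\sqrt\varepsilon N/(32\overline C^{1/2})$, we have $8m\le\ell\le n$.

We use the standard discrete layer function (see, e.g., [10]), $\Theta_i=\prod_{l=1}^i(1+\alpha h_l/\varepsilon)^{-1}$. It satisfies $\Theta_0=1$ and

$$L_x\Theta_i=\frac{\alpha\Theta_{i+1}}\varepsilon\Big(c_1-\frac{\alpha h_{i+1}}{\bar h_i}\Big)\ge0,\qquad\Theta_i\le\frac1{1+\alpha x_i/\varepsilon}.$$

On the strip $n\le j\le n+\ell$, define

$$V_{ij}=\Big(1-\frac{j-n}\ell\Big)^2-x_i-\Theta_i.$$

Inside the strip, $LV\le-2\varepsilon/(K\ell)^2+c_1+r\le0$. Also, $V\le1$ on its lower side, and $V\le0$ on its other three sides. Hence $V\le U''$. Choose $x_i\in[1/10,1/8]$, so that $\Theta_i\le1/8$ for small $\varepsilon_0$. Then $U''_{i,n+m}\ge(7/8)^2-1/4>1/2$. ∎

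**Corollary 4.8.** *Suppose also that $\varepsilon\ln N\le1$. Among iterations built on $x$-causal maps, the least number of steps that guarantees $\|U-U^{(m)}\|_\infty\le N^{-1}\|U\|_\infty$ for every right-hand side is $\asymp m_\star$, with $m_\star$ as in (3.4). The stationary iteration with $M_\star$ attains this order.*

*Proof.* The upper bound follows from Theorem 3.3. At least one step is needed. By Theorem 4.7, either $Cm\ln(1+1/\nu)\ge\ln(N/4)$ or $m>N/4$. Since $\ln N/\ln(1+1/\nu)\le(1+\nu)\ln N\le2N$, both alternatives give $m\gtrsim m_\star$. ∎

## 5. Conclusions

The restriction $\varepsilon N^2\ll1$ in (1.2) is not inherent in boundary-layer preconditioning. With suitable entries and ordering, one interior sweep gives a small energy-norm contraction factor whenever $\varepsilon N\ll1$, and Theorem 4.3 identifies the best possible order. No single sweep contracts uniformly in that norm once $\varepsilon N$ is unbounded. In the parabolic case, changing the entries while keeping the sparsity pattern of [11] cannot give bounded worst-case iteration counts as $\varepsilon N^2\to\infty$.

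These results are theoretical. We have not optimized the constants or run numerical experiments, and, like (1.2), our upper bounds assume an exact corner solve. The lower bound for arbitrary orderings concerns the one-step contraction factor, while those on iteration counts assume causality and worst-case data. It remains open whether Corollary 4.8 extends to every ordering. Other natural questions are the effect of a multigrid corner solve and the extension to three dimensions.

## References

[1] W. Arveson, *Interpolation problems in nest algebras*, J. Funct. Anal., 20 (1975), pp. 208–233.

[2] E. F. F. Botta and A. E. P. Veldman, *On local relaxation methods and their application to convection-diffusion equations*, J. Comput. Phys., 48 (1982), pp. 127–149.

[3] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, *Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions*, in Proc. FOCS, 2018.

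[4] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, *Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs*, in Proc. STOC, 2017; arXiv:1611.00755.

[5] C. Echeverría, J. Liesen, D. B. Szyld, and P. Tichý, *Convergence of the multiplicative Schwarz method for singularly perturbed convection-diffusion problems discretized on a Shishkin mesh*, Electron. Trans. Numer. Anal., 48 (2018), pp. 40–62.

[6] C. Echeverría, J. Liesen, and P. Tichý, *Analysis of the multiplicative Schwarz method for matrices with a special block structure*, Electron. Trans. Numer. Anal., 54 (2021), pp. 31–50.

[7] H. C. Elman and M. P. Chernesky, *Ordering effects on relaxation methods applied to the discrete one-dimensional convection-diffusion equation*, SIAM J. Numer. Anal., 30 (1993), pp. 1268–1290.

[8] H. Han, V. P. Il'in, R. B. Kellogg, and W. Yuan, *Analysis of flow directed iterations*, J. Comput. Math., 10 (1992), pp. 57–76.

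[9] L. A. Krukier, L. G. Chikina, and T. V. Belokon, *Triangular skew-symmetric iterative solvers for strongly nonsymmetric positive real linear system of equations*, Appl. Numer. Math., 41 (2002), pp. 89–105.

[10] T. Linß, *Layer-Adapted Meshes for Reaction-Convection-Diffusion Problems*, Lecture Notes in Math. 1985, Springer, Berlin, 2010.

[11] S. P. MacLachlan, N. Madden, and T. A. Nhan, *A boundary-layer preconditioner for singularly perturbed convection diffusion*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 561–583; arXiv:2108.13468.

[12] A. Reusken, *Convergence analysis of a multigrid method for convection–diffusion equations*, Numer. Math., 91 (2002), pp. 323–349.

[13] U. Rüde, *Conjugate gradient methods are not efficient: experimental study of the locality limitation*, arXiv:2601.10322, 2026.

[14] V. K. Saul'yev, *Integration of Equations of Parabolic Type by the Method of Nets*, Pergamon Press, Oxford, 1964.
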